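# Coupled Clipping for Private Worst-Case Group Optimization: Paying for the Dimension Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case group optimization gives more weight to difficult groups, while differentially private training clips large contributions. Existing convergence guarantees for the combination either omit clipping or assume uniformly Lipschitz losses, and they allow every group to suffer the full cost of privacy. We introduce *Coupled Layered Clipping* (CLC) and prove that it converges, clipping included, for nonnegative convex losses and arbitrary group sizes, under only a first-moment condition. Each group's loss exceeds the optimal worst-group loss by an optimization term plus the contribution of a few of its largest records. In dimension $d$, the number of such records is $\tilde O(1/\varepsilon)$ per group, plus $\tilde O(\sqrt d/\varepsilon)$ *in total over all groups*. Even for Lipschitz losses and equal group sizes, this improves the guarantee for the $m$ worst groups by a factor $\min\{m,\sqrt d\}$, up to logarithms. We prove lower bounds that match the worst-group guarantee up to constants and the aggregate guarantee up to logarithms.

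## 1 Introduction

A model trained on personal data should protect the individuals in that data and serve every group to which they belong. Differential privacy and worst-group optimization (WGO) formalize these two demands. Meeting both has a cost, and this paper asks: *how large is that cost, and how many groups have to pay it?*

Zhou and Bassily (2024) showed that, for bounded Lipschitz convex losses and groups of equal size $n$, the worst group pays $\tilde O(\sqrt d/(n\varepsilon))$. Cairney-Leeming, Sanyal and Lampert (2026) introduced ASC, which handles unequal groups by adapting their sampling rates and clipping thresholds. Their convergence theorem gives a $T^{-1/2}$ rate for noisy WGO with smooth, bounded losses. It omits clipping, which interacts with the group weights, and they leave that extension open. Both results bound only the largest group loss, so they allow all groups to be equally far from optimal.

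We make four contributions:

1. An algorithm, CLC, that clips losses and gradients together. One Gaussian mechanism serves both the model update and the group reweighting.
2. A convergence theorem that includes clipping and keeps the $T^{-1/2}$ rate, without smoothness, variance or uniform Lipschitz assumptions.
3. A guarantee for every group in terms of its own size and tails, in which the dimension-dependent cost is divided among the groups.
4. Matching lower bounds for the worst group and for the $m$ worst groups.

## 2 Worst-Group Optimization

The dataset $D$ consists of disjoint groups $D_1,\dots,D_G$ with public sizes $n_g\ge1$, and $N=\sum_g n_g$. Models lie in a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $R$. Each loss $\ell(z,\cdot)$ is nonnegative, continuous and convex on $\Theta$, with a measurably chosen subgradient $\nabla\ell(z,\theta)$ at every point. Write
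$$L_g(\theta)=\frac1{n_g}\sum_{z\in D_g}\ell(z,\theta),\qquad \mathrm{OPT}=\min_{\theta\in\Theta}\max_g L_g(\theta).$$
The *excess* of group $g$ is $(L_g(\theta)-\mathrm{OPT})_+$. The letter $C$ denotes absolute constants.

**Magnitudes and tails.** The *magnitude* of a record is $s(z,\theta)=\ell(z,\theta)+R\|\nabla\ell(z,\theta)\|_2$.

**Assumption 1.** A public number $B$ satisfies $\frac1{n_g}\sum_{z\in D_g}s(z,\theta)\le B$ for all $g$ and $\theta$.

For real $k\ge0$, the contribution of the $k$ largest records of group $g$ is
$$\Gamma_g(k)=\sup_{\theta\in\Theta}\ \max\Big\{\frac1{n_g}\sum_{z\in D_g}w_z\,s(z,\theta):\ 0\le w_z\le1,\ \sum_z w_z\le k\Big\}.$$
This function is nondecreasing and at most $B$, and $\Gamma_g(tk)\le t\,\Gamma_g(k)$ for $t\ge1$.

Let $p\in(1,\infty]$ and $1/p+1/q=1$. A dataset has *$p$-th moment at most $\kappa$* if $\big(\frac1{n_g}\sum_{z\in D_g}s(z,\theta)^p\big)^{1/p}\le\kappa$ for all $g$ and $\theta$. Hölder's inequality then gives
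$$\Gamma_g(k)\le\kappa\,(k/n_g)^{1/q}.\tag{1}$$
The case $p=\infty$, meaning $s\le\kappa$, is that of bounded Lipschitz losses. Our algorithms are not given $p$, $\kappa$ or $\Gamma_g$.

## 3 Differential privacy

As in both earlier papers, neighboring datasets differ by replacing one record within its group. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and events $E$. For datasets differing in $h$ records, iterating gives
$$\mathbb P(\mathcal M(D)\in E)\le e^{h\varepsilon}\big(\mathbb P(\mathcal M(D')\in E)+h\delta\big).\tag{2}$$

A mechanism is $(\alpha,r)$-RDP if its outputs on neighbors have order-$\alpha$ Rényi divergence at most $r$. These bounds add under adaptive composition and imply $\big(r+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017). Throughout, $0<\varepsilon\le1$, $0<\delta\le1/3$, and
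$$\chi=\sqrt{\log(1/\delta)}\,/\,\varepsilon\ \ge\ 1.$$

## 4 Private WGO: Coupled clipping

To describe the algorithms, we rescale $\theta$ and $\ell$ so that $R=B=1$. We first suppose that a target loss $c\in[0,1]$ is given.

**Unnormalized weights.** We do not force the group weights to sum to one. A group's weight can grow without reducing the others', so many groups above the target jointly produce a larger update against the same noise.

**Coupled clipping.** The weight update sees only those records whose gradients survive clipping. Discarding a nonnegative loss can only lower the loss of the optimal model. Clipping therefore never makes an attainable target look unattainable.

**Layers.** Each group has a layer for every weight $\lambda=1,2,4,\dots$, which keeps the records of magnitude at most $n_g/\lambda$. A gate in $[0,1]$ controls each layer. If the gates are open exactly up to $\lambda$, a gradient is multiplied by $\min\{\lambda/n_g,1/s\}$ up to a factor of two. This is a staircase version of ordinary clipping.

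The inputs are the target $c$, the number of steps $T$, a sampling rate $\gamma\in(0,1]$, a noise scale $\sigma\ge\max\{\sqrt T,1/\gamma\}$ and a confidence parameter $\iota\in[1,T]$. Set
$$\nu=\sqrt{\iota/T},\qquad \Lambda=\sigma\sqrt d,\qquad A=\sigma\sqrt{d/T},\qquad a=\sigma\nu,\qquad \eta=\frac1{TA}.$$
Let $\mathcal W=\{1,2,4,\dots\}\cap[1,\Lambda]$. For a layer $i=(g,\lambda)\in[G]\times\mathcal W$, set
$$\lambda_i=\lambda,\qquad \eta_i=\frac{\nu}{\lambda+\sigma},\qquad \phi_i(y)=\frac1{\eta_i}\log\big(1+e^{\eta_iy-\iota}\big).$$

**Algorithm 1 (one run of CLC).** Choose any $\theta_1\in\Theta$ and set all $Y_{1,i}=0$. For $t=1,\dots,T$:

1. Compute the gates $b_{t,i}=1/(1+e^{\iota-\eta_iY_{t,i}})$, the total weight $W_t=\sum_ib_{t,i}\lambda_i$ and the damping factor $\omega_t=\min\{1,\Lambda/W_t\}$.
2. Sample a batch $S_t$, including each record independently with probability $\gamma$.
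3. For $i=(g,\lambda)$, let $x_{t,i}(z)=\lambda/n_g$ if $z\in D_g$ and $s(z,\theta_t)\le n_g/\lambda$. Otherwise let $x_{t,i}(z)=0$.
4. With independent noise, release
$$\tilde U_t=\frac1\gamma\sum_{z\in S_t}\sum_ib_{t,i}\,x_{t,i}(z)\nabla\ell(z,\theta_t)+\mathcal N(0,\sigma^2I),$$
$$\tilde X_{t,i}=\frac1\gamma\sum_{z\in S_t}x_{t,i}(z)\,\ell(z,\theta_t)+\mathcal N(0,\sigma^2)\quad\text{for every } i.$$
5. Update $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta\omega_t\tilde U_t)$ and $Y_{t+1,i}=Y_{t,i}+\omega_t(\tilde X_{t,i}-\lambda_ic-a)$.

Return the model and the *shares*
$$\bar\theta=\frac{\sum_t\omega_t\theta_t}{\sum_t\omega_t},\qquad k_g=\frac2T\sum_{\lambda\in\mathcal W}\phi_{(g,\lambda)}\big(Y_{T+1,(g,\lambda)}\big).$$
The run *accepts* if $\sum_t\omega_t\ge T/2$ and $\sum_gk_g\le8A$.

The following guarantee does not need Assumption 1. Its full proof is in Appendix A.

**Theorem 1 (Privacy).** There are absolute constants $C_0$ and $C_1\ge6$ such that Algorithm 1 is $(\alpha,C_0\alpha T/\sigma^2)$-RDP for $2\le\alpha\le\gamma\sigma/2$. If $\gamma^2T\ge\log(1/\delta)$ and $\sigma=C_1\chi\sqrt{QT}$, then $Q$ runs with adaptively chosen targets are together $(\varepsilon,\delta)$-DP.

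*Proof sketch.* The weights of the layers that keep a record form a geometric series. Hence its contribution to all the sums in step 4 has norm at most $2$, regardless of the number of layers. Each step is thus a single subsampled Gaussian mechanism. ∎

## 5 Private WGO: Choosing the target

The best target is close to $\mathrm{OPT}$, which depends on the private data. We give two ways to search for it. In both, the *default output* is a fixed model with all $k_g=0$. It meets the target $c=1$, because $L_g\le B=1$.

**Bisection.** Given $T\ge2$ and a failure probability $\beta\in(0,1)$, set
$$K=\lceil\log_2T\rceil,\quad Q=K\lceil\log_2(2K/\beta)\rceil,\quad \sigma=C_1\chi\sqrt{QT},\quad \iota=\log(4QG|\mathcal W|/\beta).$$
Store the default output, and return it at once if $\iota>T$. Otherwise bisect $[0,1]$ for $K$ rounds, making $Q/K$ runs at each midpoint. If one accepts, store its output and keep the lower half of the interval. If none accepts, keep the upper half. Return the last stored output.

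**Scanning.** Bisection inflates the noise by $\sqrt Q$. At the price of more runs, we remove this factor using the hidden pass probability of Cohen et al. (2023), which follows earlier work of Liu and Talwar (2019).

Let $N\ge3$ and $\delta\le1/N$. If $\chi\sqrt d\ge N$, return any fixed model with $k_g=n_g$. Otherwise set $Q=4N^2$, $\delta_0=\delta/(Q+1)^2$ and, for a large absolute constant $C_2$,
$$\gamma=1,\quad \iota=C_2\log N,\quad T=\big\lceil N^2(\iota+\log(1/\delta_0))\big\rceil,\quad \sigma=\frac{3C_1\sqrt{T\log(1/\delta_0)}}{\varepsilon}.$$
List the targets $1/N,2/N,\dots,1$ in order, each repeated $4N$ times. Draw one secret $\rho$ uniformly from $[0,1]$. Go through the list, running Algorithm 1 on each entry independently with probability $\rho$. Return only the first accepted output, or the default if there is none.

## 6 Relation to Prior Work

Non-private WGO is usually treated as a game between the model and the group weights (Nemirovski et al., 2009; Sagawa et al., 2020). Zhang et al. (2023) give non-private rates that depend on each group's sample size.

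The closest work is Cairney-Leeming et al. (2026). Our thresholds $n_g/\lambda$ follow their principle of balancing a group's clipping threshold against its weight. ASC, however, normalizes the weights and clips losses separately from gradients. Our theorems concern CLC, and make no claim about unmodified ASC.

Zhou and Bassily (2024) and Bassily, Guzmán and Menart (2024) obtain nearly optimal worst-group rates for Lipschitz losses with equally many samples per group. They also cover population risk, whereas we study empirical risk, as Cairney-Leeming et al. do. Hsu et al. (2014) solve low-sensitivity linear programs by private multiplicative weights, with a bound on the largest violation. We know of no earlier bound that divides the $\sqrt d$ cost among groups.

For a single group, the rate $(\sqrt d/(n\varepsilon))^{1-1/p}$ under moment conditions is known (Asi, Liu and Tian, 2024), and Lowy (2026) treats pure privacy. Errors governed by the few largest records appear in private mean estimation (Amin et al., 2019; Huang, Liang and Yi, 2021). Our gates are two-expert instances of Hedge, with scale-dependent learning rates as in Bubeck et al. (2017).

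## 7 Convergence Analysis

For an $L$-smooth convex loss with values in $[0,1]$, and without clipping, Cairney-Leeming et al. bound the expected worst-group excess by
$$\tilde O\left(\frac{R\,(LR+G_0+v_{\rm sample}+\sigma_{\rm DP})+\tau}{\sqrt T}\right).\tag{3}$$
Here $G_0$ is the gradient norm at the optimum, $v_{\rm sample}^2$ is the sampling variance, and $\sigma_{\rm DP},\tau$ are the noise scales for gradients and losses. Our main result follows, in the original units.

**Theorem 2 (Convergence with clipping).** Suppose Assumption 1 holds.

**(a)** If $\gamma^2T\ge\log(1/\delta)$, then CLC with bisection is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, simultaneously for all $g$,
$$L_g(\bar\theta)\le\mathrm{OPT}+44B\sqrt{\frac\iota T}+3\,\Gamma_g\Big(k_g+C\chi\sqrt{Q\iota}\Big),\qquad \sum_gk_g\le C\chi\sqrt{Qd}.$$
Here $Q$ and $\iota$ are the logarithmic quantities defined for bisection.

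**(b)** If $N\ge3$ and $\delta\le1/N$, then CLC with scanning is $(\varepsilon,\delta)$-DP and takes $\mathrm{poly}(N)$ steps. With probability at least $1-1/N$, simultaneously for all $g$,
$$L_g(\bar\theta)\le\mathrm{OPT}+\frac{44B}N+3\,\Gamma_g\Big(k_g+C\chi\sqrt{\log N}\Big),\qquad \sum_gk_g\le C\chi\sqrt d.$$

*Proof sketch.* We track the squared distance to an optimal model plus $\sum_i\phi_i(Y_{t,i})$. Because clipping is coupled, the clipped losses cancel in the drift of this potential. The gradient noise enters only once, through the distance, and this bounds $\sum_gk_g$. Finally, each group is evaluated at the layer best suited to its tail. The full proof is in Appendix B. ∎

Under the hypotheses of (3), Assumption 1 holds with $B=1+R(LR+G_0+v)$, where $v^2$ bounds the within-group variance of a single gradient. So (a) retains the $T^{-1/2}$ term while accounting for clipping. In exchange, it needs a minimum sampling rate and polylogarithmically many runs, and $B$ does not shrink with the batch size as $v_{\rm sample}$ does.

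To quantify the gain from the shared budget, define
$$\mathcal E_m(\theta)=\max_{S\subseteq[G],\,|S|\le m}\ \sum_{g\in S}n_g\big(L_g(\theta)-\mathrm{OPT}\big)_+^{\,q}.$$

**Corollary 3.** Let $N\ge3$ and $\delta\le1/N$, and let the dataset satisfy Assumption 1 and have $p$-th moment at most $\kappa$, where $\kappa\ge B$. For every $m\geq 1$, the same output of CLC with scanning satisfies
$$\mathbb E\,\mathcal E_m(\bar\theta)\le(C\kappa)^q\,\chi\big(\sqrt d+m\sqrt{\log N}\big).$$
A different $(\varepsilon,\delta)$-DP algorithm, for which we do not claim efficiency, achieves $\mathbb E\,\mathcal E_G\le(C\kappa)^q\,d\log N/\varepsilon$.

The table compares excess losses for $\kappa=1$, omitting logarithms. The earlier bounds are those of Zhou and Bassily, with the noise calibrated to the smallest group when sizes differ. All excesses are measured from $\mathrm{OPT}$.

| Setting | Quantity | Earlier bound | CLC |
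|---|---|---|---|
| $p=\infty$, equal sizes $n$ | worst group | $\frac{\sqrt d}{n\varepsilon}$ | $\frac{\sqrt d}{n\varepsilon}$ |
| $p=\infty$, equal sizes $n$ | mean of the $m$ worst groups | $\frac{\sqrt d}{n\varepsilon}$ | $\frac{1+\sqrt d/m}{n\varepsilon}$ |
| $p=\infty$, any sizes | size-weighted mean of all groups | $\frac{\sqrt d}{\varepsilon\min_g n_g}$ | $\frac{\sqrt d+G}{N\varepsilon}$ |
| $p<\infty$, any sizes | group $g$ | not covered | $\big(\frac{\sqrt d}{n_g\varepsilon}\big)^{1-1/p}$ |

## 8 Lower Bounds

In this section, $\varepsilon\le1/3$, $N\ge576$, $\delta\le N^{-2}$ and $d\ge576\log(1/\delta)$. Minimax values range over $(\varepsilon,\delta)$-DP algorithms, for the worst domain, loss and dataset in the stated class. The proofs, in Appendix C, use only affine losses.

An *envelope* prescribes for each record an upper bound on its magnitude over $\Theta$. Let $\bar\Gamma_g$ be the function $\Gamma_g$ computed from these bounds.

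**Theorem 4 (Worst group).** For all group sizes and every envelope, the minimax expected worst-group excess is
$$\Theta\left(\max_g\ \bar\Gamma_g\Big(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}\Big)\right),$$
with absolute constants. CLC with scanning attains it given only $B=\max_g\bar\Gamma_g(n_g)$.

**Theorem 5 (The $m$ worst groups).** Consider datasets with $p$-th moment at most $\kappa$.

**(a)** If some $n_g\ge\chi\sqrt d$, the minimax value of $\mathbb E\,\mathcal E_m$ is at least $(\kappa/C)^q\chi\sqrt d$ for every $m\geq1$.

**(b)** If $m\le\min\{G,d\}/2$ and every $n_g\ge m^{q/2}\log N/\varepsilon$, it is at least
$$\Big(\frac\kappa C\Big)^q\,\frac m\varepsilon\,\log\frac{\min\{G,d\}}m.$$

Since $\mathcal E_m$ is nondecreasing in $m$, Corollary 3 and Theorem 5 together determine its minimax value. For fixed $p$, every $m\le G$ and sufficiently large groups, this value is
$$\tilde\Theta\left(\kappa^q\,\frac{\sqrt d+\min\{m,d\}}{\varepsilon}\right).$$

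## 9 Conclusion and future directions

We proved that private WGO converges with clipping when losses and gradients are clipped together. Each group's error depends on its own size and tails, and the groups share a single dimension-dependent cost.

Our results concern convex empirical risk, and we have not evaluated CLC experimentally. It remains open whether the shared budget extends to population risk, and whether Theorem 2(b) can be attained in a single run.

## Appendix A. Privacy of CLC

### A.1 Proof of Theorem 1

For $z\in D_g$ with $s=s(z,\theta_t)>0$, the elements of $\mathcal W$ that are at most $n_g/s$ sum to at most $2n_g/s$. Hence, for every record,
$$\sum_ix_{t,i}(z)\,s(z,\theta_t)\le2.\tag{4}$$
A sampled record therefore contributes a vector of norm at most $2/\gamma$ to $(\tilde U_t,(\tilde X_{t,i})_i)$.

Fix the earlier releases and two neighboring datasets. The quantity $\mathbb E_{P'}(P/P')^\alpha$ is jointly convex in $(P,P')$, so we may also fix which of the common records are sampled. After translating and dividing by $\sigma$, the two releases have densities
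$$P=1-\gamma+\gamma f,\qquad P'=1-\gamma+\gamma f'$$
with respect to $\mathcal N(0,I)$. Here $f(y)=e^{\langle u,y\rangle-\|u\|^2/2}$, $f'$ is defined likewise from $u'$, and $\|u\|,\|u'\|\le r:=2/(\gamma\sigma)\le1/\alpha$.

Let $V=|\log f|+|\log f'|$. Then $|f-f'|\le Ve^V$, $P'\ge e^{-V}$ and $P/P'\le\max\{1,f/f'\}\le e^V$. For $y\ge0$ and $\alpha\ge2$, Taylor's theorem gives
$$y^\alpha\le1+\alpha(y-1)+\tfrac{\alpha(\alpha-1)}2(y-1)^2\max\{1,y\}^{\alpha-2}.$$
Substituting $y=P/P'$ and integrating,
$$\mathbb E_{P'}(P/P')^\alpha\le1+\tfrac{\alpha(\alpha-1)}2\,\gamma^2\,\mathbb E_{\mathcal N(0,I)}\big[V^2e^{(\alpha+1)V}\big].$$
We have $V\le r(|Z|+|Z'|+1)$ for two possibly dependent standard normals $Z,Z'$, and $(\alpha+1)r\le3/2$. The last expectation is therefore at most $Cr^2$. Thus one step has Rényi divergence at most $C_0\alpha/\sigma^2$. Composition and post-processing give the first claim.

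For the second, take $\alpha=1+2\log(1/\delta)/\varepsilon\le3\log(1/\delta)/\varepsilon$ and $C_1=\max\{6,\sqrt{6C_0}\}$. Then $\gamma\sigma\ge6\log(1/\delta)/\varepsilon\ge2\alpha$ and $C_0\alpha QT/\sigma^2\le\varepsilon/2$. The conversion in Section 3 completes the proof. ∎

### A.2 Privacy of scanning

This is the argument of Cohen et al. (2023), written out for our setting.

**Lemma 6.** If each run is $(\varepsilon/3,\delta_0)$-DP, then scanning is $(\varepsilon,\delta)$-DP.

*Proof.* Fix an output event $E$. Let $u_j$ be the probability that run $j$, if executed, accepts. Let $\mu_j$ be the probability that it accepts with output in $E$. Then $\mathbb P(E)=\sum_{j=1}^{Q+1}\int_0^1F_j(\rho)\,d\rho$, where
$$F_j(\rho)=\rho\mu_j\prod_{l<j}(1-\rho u_l)\quad(j\le Q),\qquad F_{Q+1}(\rho)=\mathbf 1[\text{default}\in E]\prod_{l\le Q}(1-\rho u_l).$$
Use primes for a neighboring dataset, and put $\rho'=e^{-\varepsilon/3}\rho$. Privacy of each run gives
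$$1-\rho u_l\le1-\rho'u_l'+\delta_0,\qquad \rho\mu_j\le e^{2\varepsilon/3}\rho'\mu_j'+\delta_0.$$
All factors in $F_j$ and $F_j'$ lie in $[0,1]$. Replacing those in the product one at a time, and then the leading factor, yields
$$F_j(\rho)\le e^{2\varepsilon/3}F_j'(\rho')+(Q+1)\delta_0.$$
Sum over $j$ and integrate. The change of variables costs another factor $e^{\varepsilon/3}$, and $(Q+1)^2\delta_0=\delta$. ∎

## Appendix B. Convergence of CLC

Throughout, $R=B=1$ and Assumption 1 holds.

### B.1 A single run

Assume $\log(4G|\mathcal W|)\le\iota\le T$. The parameter definitions give
$$T^{-1/2}\le\nu\le1,\quad \frac1\gamma\le\sigma\le\Lambda,\quad 1\le a\le\nu\Lambda,\quad A\le\nu\Lambda,\quad \eta\Lambda\le\nu,\quad \eta\Lambda^2=A.\tag{5}$$
Let $\mathbb E_t$ denote expectation given everything before the $t$-th batch is drawn. This fixes $\theta_t$, $b_{t,i}$ and $\omega_t$. Set
$$X_{t,i}=\sum_{z\in D}x_{t,i}(z)\,\ell(z,\theta_t)\in[0,\lambda_i].$$

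**Lemma 7.** If $|h|\le\eta_i$, then $\mathbb E_t\,e^{h(\tilde X_{t,i}-X_{t,i})}\le e^{|h|a}$.

*Proof.* Each $y_z=x_{t,i}(z)\ell(z,\theta_t)$ lies in $[0,1]$, and $|h|/\gamma\le\eta_i\sigma\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, record $z$ contributes to $\mathbb E_te^{h\tilde X_{t,i}}$ a factor
$$1+\gamma(e^{hy_z/\gamma}-1)\le\exp(hy_z+h^2\sigma y_z).$$
Multiplying over records and including the Gaussian noise, the expectation in the lemma is at most $\exp(h^2\sigma(\lambda_i+\sigma))\le e^{|h|\nu\sigma}$. ∎

**Lemma 8 (Attainable targets are accepted).** If $c\ge\mathrm{OPT}+11\nu$, the run accepts with probability at least $1/2$.

*Proof.* Let $\theta^\star$ attain $\mathrm{OPT}$, and define the nonnegative potential
$$\Phi_t=\frac{\|\theta_t-\theta^\star\|^2}{2\eta}+\sum_i\phi_i(Y_{t,i}).$$

*Gates.* For $\Delta=Y_{t+1,i}-Y_{t,i}$,
$$\phi_i(Y_{t+1,i})-\phi_i(Y_{t,i})=\frac1{\eta_i}\log\big(1+b_{t,i}(e^{\eta_i\Delta}-1)\big)\le\frac{b_{t,i}}{\eta_i}(e^{\eta_i\Delta}-1).$$
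Lemma 7 with $h=\eta_i\omega_t$ gives $\mathbb E_te^{\eta_i\Delta}\le e^{h(X_{t,i}-\lambda_ic)}$. Also $|X_{t,i}-\lambda_ic|\le\lambda_i$ and $h\lambda_i\le\nu\le1$. Using $e^x\le1+x+x^2$ again,
$$\mathbb E_t\big[\phi_i(Y_{t+1,i})-\phi_i(Y_{t,i})\big]\le\omega_tb_{t,i}\big(X_{t,i}-\lambda_ic+\nu\lambda_i\big).\tag{6}$$

*Model.* Let $u_z=\sum_ib_{t,i}x_{t,i}(z)\nabla\ell(z,\theta_t)$. By (4), $\|u_z\|\le2$, and by Assumption 1, $\sum_z\|u_z\|\le W_t$. Hence
$$\mathbb E_t\|\tilde U_t\|^2\le W_t^2+2W_t/\gamma+d\sigma^2\le(W_t+\Lambda)^2.$$
Since $\omega_t\le1$ and $\omega_tW_t\le\Lambda$, we get $\omega_t^2\,\mathbb E_t\|\tilde U_t\|^2\le3\Lambda\omega_tW_t+\Lambda^2$.

The losses are nonnegative, so for $i=(g,\lambda)$ we have $\sum_zx_{t,i}(z)\ell(z,\theta^\star)\le\lambda L_g(\theta^\star)\le\lambda\,\mathrm{OPT}$. Convexity then gives
$$\langle\mathbb E_t\tilde U_t,\theta_t-\theta^\star\rangle\ge\sum_ib_{t,i}(X_{t,i}-\lambda_i\mathrm{OPT}).$$
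Projection does not increase the distance to $\theta^\star$. With (5), we obtain
$$\mathbb E_t\frac{\|\theta_{t+1}-\theta^\star\|^2-\|\theta_t-\theta^\star\|^2}{2\eta}\le-\omega_t\sum_ib_{t,i}(X_{t,i}-\lambda_i\mathrm{OPT})+\frac32\nu\omega_tW_t+\frac A2.\tag{7}$$

*Combining the two.* Sum (6) over $i$ and add (7). The terms $X_{t,i}$ cancel, leaving
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\omega_tW_t\big(\mathrm{OPT}-c+\tfrac52\nu\big)+\tfrac A2\le-8\nu\omega_tW_t+\tfrac A2.$$
Since $1/\eta_i\le2\Lambda\sqrt T=2TA$, the initial value satisfies $\Phi_1\le TA/2+2TA\,G|\mathcal W|e^{-\iota}\le TA$. Therefore
$$\mathbb E\Big[\Phi_{T+1}+8\nu\sum_t\omega_tW_t\Big]\le2TA.$$
By Markov's inequality, the bracket is at most $4TA$ with probability at least $1/2$. On this event, $\sum_gk_g\le2\Phi_{T+1}/T\le8A$. Each step with $\omega_t<1$ contributes $8\nu\Lambda\ge8A$ to the bracket, so there are at most $T/2$ such steps. Hence $\sum_t\omega_t\ge T/2$, and the run accepts. ∎

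**Lemma 9 (Accepted runs are accurate).** For any $c\in[0,1]$, the following holds with probability at least $1-G|\mathcal W|e^{-\iota}$. If the run accepts, then
$$L_g(\bar\theta)\le c+32\nu+3\Gamma_g(k_g+6a)\quad\text{for all }g.\tag{8}$$

*Proof.* Applying Lemma 7 successively with $h=-\eta_i\omega_t$ shows that
$$\mathbb E\exp\Big(\eta_i\sum_t\omega_t(X_{t,i}-\tilde X_{t,i}-a)\Big)\le1.$$
By Markov's inequality and a union bound, with the stated probability every layer satisfies
$$\sum_t\omega_t(X_{t,i}-\tilde X_{t,i}-a)\le\iota/\eta_i=T(\nu\lambda_i+a).$$
The definition of $\phi_i$ also gives
$$\sum_t\omega_t(\tilde X_{t,i}-\lambda_ic-a)=Y_{T+1,i}\le\phi_i(Y_{T+1,i})+\iota/\eta_i.$$
Suppose the run accepts. Fix $g$ and put $k=k_g+6a$. By (5), $1\le k\le14\nu\Lambda$. Add the last two displays and divide by $\sum_t\omega_t\ge T/2$. For every layer $i=(g,\lambda)$, this yields
$$\frac{\sum_t\omega_tX_{t,i}}{\sum_t\omega_t}\le\lambda(c+4\nu)+k.\tag{9}$$

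Choose the largest $\lambda\in\mathcal W$ with $\lambda\Gamma_g(k)\le k$. It exists because $\Gamma_g(k)\le1\le k$. By maximality, either $2\lambda\Gamma_g(k)>k$ or $2\lambda>\Lambda$. In both cases,
$$k/\lambda\le2\Gamma_g(k)+28\nu.\tag{10}$$
At any $\theta$, fewer than $k$ records of $D_g$ have magnitude above $n_g/\lambda$, since otherwise $\Gamma_g(k)>k/\lambda$. These discarded records contribute at most $\Gamma_g(k)$ to $L_g(\theta)$. Thus
$$L_g(\theta_t)\le X_{t,i}/\lambda+\Gamma_g(k)\quad\text{for every }t.$$
Average with weights $\omega_t$, and apply Jensen's inequality, (9) and (10). ∎

### B.2 Proof of Theorem 2

**(a)** Privacy follows from Theorem 1. If $\iota>T$, the bound is trivial because $L_g\le1$.

Otherwise, by Lemma 8, the probability that some midpoint $c\ge\mathrm{OPT}+11\nu$ is rejected by all its runs is at most $K2^{-Q/K}\le\beta/2$. By Lemma 9, the probability that some accepted run violates (8) is at most $\beta/4$.

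Outside these events, the lower endpoint stays at most $\mathrm{OPT}+11\nu$, and the stored output satisfies (8) with $c$ equal to the upper endpoint. The final interval has length at most $1/T\le\nu$. So
$$L_g(\bar\theta)\le\mathrm{OPT}+44\nu+3\Gamma_g(k_g+6a),\qquad\sum_gk_g\le8A.$$
Substitute $a=C_1\chi\sqrt{Q\iota}$ and $A=C_1\chi\sqrt{Qd}$, and undo the rescaling.

**(b)** If $\chi\sqrt d\ge N$, the output is independent of the data, and the claim follows from $L_g\le\Gamma_g(n_g)$. Assume $\chi\sqrt d<N$. Each run is $(\varepsilon/3,\delta_0)$-DP by Theorem 1, so Lemma 6 gives privacy.

Since $\delta\le1/N$, we have $\log(1/\delta_0)=O(\log(1/\delta))$. Hence
$$A=O(\chi\sqrt d),\qquad a=O(\chi\sqrt{\log N}),\qquad\nu\le1/N.$$
Also $\log(1/\delta)<N^2$, so $T=O(C_2N^4)$, $\Lambda=O(N\sqrt T)$ and $|\mathcal W|=O(\log(C_2N))$. A large absolute $C_2$ therefore ensures $e^\iota\ge4NQG|\mathcal W|$. By Lemma 9, an accepted run violates (8) with total probability at most $1/(4N)$.

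Suppose some listed target is at least $\mathrm{OPT}+11\nu$, and take the smallest one. It is at most $\mathrm{OPT}+12/N$. By Lemma 8, the scan passes it without stopping with probability at most
$$\int_0^1(1-\rho/2)^{4N}d\rho\le\frac1{2N}.$$
If there is no such target, then all targets, including the default $c=1$, are below $\mathrm{OPT}+11/N$. In either case, with probability at least $1-1/N$, (8) holds for some $c\le\mathrm{OPT}+12/N$. ∎

### B.3 Proof of Corollary 3

On the event of Theorem 2(b), with its constant taken to be at least one, (1) gives
$$n_g\big(L_g(\bar\theta)-\mathrm{OPT}\big)_+^q\le(47\kappa)^q\big(k_g+C\chi\sqrt{\log N}\big).$$
Sum over $g\in S$. Since always $\mathcal E_m\le NB^q$, the failure event adds at most $\kappa^q$ to the expectation.

For the second claim, we use the exponential mechanism (McSherry and Talwar, 2007) with a score in the style of inverse sensitivity (Asi and Duchi, 2020). Let $f_g(\theta)$ be the least number of records to discard from $D_g$ so that the remaining losses sum to at most $n_gc$. Then $F=\sum_gf_g$ has sensitivity at most one, because the replaced record can be discarded too.

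Replace each run in the scan by the following procedure, with $y=48d\log N/\varepsilon$, and omit the shortcut for $\chi\sqrt d\ge N$. Sample $\theta$ with density proportional to $e^{-\varepsilon F(\theta)/12}$ on $\Theta$, using volume in its affine hull. Accept if $F(\theta)+\mathrm{Lap}(6/\varepsilon)\le y$. This procedure is $(\varepsilon/3,0)$-DP, so Lemma 6 applies.

If $c\ge\mathrm{OPT}+1/N$, convexity gives $F=0$ on $(1-\frac1N)\theta^\star+\frac1N\Theta$, a set of relative volume at least $N^{-d}$. Then $\mathbb P(F>y/2)\le N^de^{-\varepsilon y/24}\le1/3$, and the Laplace noise exceeds $y/2$ with probability at most $N^{-4}$. So the run accepts with probability at least $1/2$. For any $c$, it accepts with $F>2y$ with probability at most $N^{-8}$.

Arguing as in B.2, with probability at least $1-1/N$ the output satisfies $L_g\le\mathrm{OPT}+2/N+\Gamma_g(f_g)$ for all $g$, with $\sum_gf_g\le2y$. By (1), $\mathcal E_G\le(4\kappa)^q(1+2y)$. The failure event again adds at most $\kappa^q$. ∎

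## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 4

*Upper bound.* Apply Theorem 2(b), using $\Gamma_g\le\bar\Gamma_g$, $d\ge\log N$ and $B/N\le\max_g\bar\Gamma_g(1)$. The failure event contributes at most $B/N$.

*Lower bound.* We combine the fingerprinting identity of Bun, Steinke and Ullman (2017) with the replication argument of Steinke and Ullman (2016). Fix a group $g$ with envelope $s_1\ge\dots\ge s_{n_g}$. Let $\Theta=[-1,1]^d$, $R=2\sqrt d$ and
$$h=\Big\lfloor\frac{\log(1/\delta)}{4\varepsilon}\Big\rfloor\ge1,\qquad H=\Big\lfloor\frac1{24}\sqrt{\frac d{\log(1/\delta)}}\Big\rfloor\ge1.$$
Then $hH\ge\chi\sqrt d/384$.

Split the first $\min\{n_g,hH\}$ records into at most $H$ blocks of sizes $h_l\le h$. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw independently for each block a vector $y_l\in\{\pm1\}^d$ with independent coordinates and mean $\mu$. Record $j$ in block $l$ has loss
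$$\frac{s_j}4\Big(1-\frac{\langle y_l,\theta\rangle}d\Big),$$
whose magnitude is at most $s_j$. All other records, in all groups, have zero loss.

Let $\hat\theta$ be the output of a private algorithm, and let $Z_l=\langle\hat\theta,y_l-\mu\rangle$. Differentiating the likelihood gives, for each coordinate $r$,
$$(1-\mu_r^2)\,\frac{\partial}{\partial\mu_r}\mathbb E[\hat\theta_r\mid\mu]=\mathbb E\Big[\hat\theta_r\sum_l(y_{l,r}-\mu_r)\,\Big|\,\mu\Big].$$
Integrating by parts in $\mu_r$ and summing over $r$,
$$\sum_l\mathbb EZ_l=2\,\mathbb E\langle\hat\theta,\mu\rangle.\tag{11}$$

If $y_l$ is replaced in the dataset by a fresh copy, the output becomes independent of $y_l$ given $\mu$. Hoeffding's inequality and (2) therefore give, for $t\geq0$,
$$\mathbb P(Z_l>t)\le\delta^{-1/4}\big(e^{-t^2/(2d)}+h_l\delta\big).$$
Bound this probability by one for $t\le\sqrt{d\log(1/\delta)/2}$, and integrate the display over the remaining $t\le2d$. Since $Z_l\le2d$,
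$$\mathbb EZ_l\le\zeta_l:=2\sqrt{d\log(1/\delta)}+2dh_l\delta^{3/4},\qquad \sum_l\zeta_l\le\frac d{12}+\frac{2d}{\sqrt N}\le\frac d6.$$
By (11), $\mathbb E\langle\hat\theta,\mu\rangle\le d/12$, so $\mathbb E\langle\hat\theta,y_l\rangle\le d/4$ for every $l$. In contrast, $\mathbb E\langle\mathrm{sign}(\mu),y_l\rangle=d/2$. As $\mathrm{OPT}\le L_g(\mathrm{sign}(\mu))$,
$$\mathbb E\big[L_g(\hat\theta)-\mathrm{OPT}\big]\ge\frac{\bar\Gamma_g(hH)}{16}\ge\frac{\bar\Gamma_g(\chi\sqrt d)}{16\cdot384}.\tag{12}$$
Some dataset in the support attains this bound. Maximizing over $g$ completes the proof. ∎

### C.2 Proof of Theorem 5

**(a)** Let $k=\lceil\chi\sqrt d\rceil\le n_g$. Take the envelope with $k$ entries equal to $\kappa(n_g/k)^{1/p}$ in group $g$, and all other entries zero. Every dataset under it has $p$-th moment at most $\kappa$, and $\bar\Gamma_g(\chi\sqrt d)\ge\frac\kappa2(k/n_g)^{1/q}$. Apply (12) and Jensen's inequality.

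**(b)** We use a packing argument in the style of Hardt and Talwar (2010). Set
$$H=\lfloor\min\{G,d\}/m\rfloor\ge2,\qquad h=\lfloor\log H/(2\varepsilon)\rfloor\ge1.$$
Let $\Theta$ be a product of $m$ probability simplices with $H$ coordinates each, embedded in $\mathbb R^d$, so that $R=\sqrt{2m}$. Identify its $mH$ coordinates with distinct groups. Any remaining groups have zero loss.

Put $\Delta_g=(h/n_g)^{1/q}\le m^{-1/2}$. Give every record of group $g$ the loss $1-\Delta_g\theta_g$, which is nonnegative and has magnitude at most $1+\sqrt2$. In each simplex, independently *mark* one uniformly random group, and add the constant $(n_g/h)^{1/p}$ to $h$ of its losses. This raises $L_g$ by $\Delta_g$. By Minkowski's inequality, the $p$-th moment is at most $2+\sqrt2\le4$.

Putting all mass on the marked coordinates shows that $\mathrm{OPT}\le1$. A marked group therefore has excess at least $\Delta_g(1-\theta_g)$, and
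$$\mathcal E_m(\hat\theta)\ge h\sum_{g\text{ marked}}(1-\hat\theta_g)^q.$$

Fix one simplex and the marks in all the others. Let $\mathbb E_0$ refer to the dataset with no mark in this simplex, and $\mathbb E_g$ to the dataset with mark $g$. Integrating (2) gives $\mathbb E_g\hat\theta_g\le\sqrt H\,(\mathbb E_0\hat\theta_g+h\delta)$. The coordinates of the simplex sum to one, and $h,H\le N$, so
$$\frac1H\sum_g\mathbb E_g\hat\theta_g\le\frac1{\sqrt H}+N^{3/2}\delta\le\frac1{\sqrt2}+\frac1{24}<\frac34.$$
Jensen's inequality now gives $\mathbb E\,\mathcal E_m\ge4^{-q}mh$. Finally, $h\ge\frac1{8\varepsilon}\log(\min\{G,d\}/m)$. Multiplying all losses by $\kappa/4$ proves the claim. ∎
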